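# A Logical Characterization of the Inclusion- and Pareto-Preferred Models of Logic Programs with Ordered Disjunction

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic Programs with Ordered Disjunction (LPODs) list options in the heads of rules, from the most to the least desirable. Charalambidis, Rondogiannis and Troumpoukis characterized their answer sets as certain minimal models in a four-valued logic, and compared these models by a new preference relation. We strengthen their theorem so that the minimal models also carry the original Pareto and inclusion preferences. Sixteen truth values suffice for the Pareto preference. For the inclusion preference, $8n$ values suffice when heads have at most $n\ge2$ options, and countably many suffice in general. The characterization holds even when the options are classical disjunctions. For such programs we show that the four-valued theorem is false as originally stated, and we correct it.

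We also prove lower bounds for truth-functional logics. Each of these preferences needs at least four values. The inclusion preference needs at least $n/2$ values if heads may repeat literals, although sixteen suffice to determine it if they may not. No finite number suffices for the cardinality preference.

**Keywords:** Ordered Disjunction, Answer Sets, Many-Valued Logic, Preferences.

## 1 Introduction

Logic Programs with Ordered Disjunction (LPODs) add preferences to answer set programming through rule heads of the form $C_1\times\cdots\times C_n$. Such a head asks for $C_1$, and settles for a later option only when the earlier ones are unavailable. In the original semantics (Brewka 2002; Brewka et al. 2004b), an answer set satisfies each rule to some *degree*. Answer sets are then compared through these degrees, by the *inclusion*, *Pareto* or *cardinality* relation. All three comparisons inspect the rules of the program.

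Cabalar (2011) described the answer sets of an LPOD as equilibrium models, leaving their comparison aside. Charalambidis et al. (2021) obtained a logical account of both stages. Their main theorem identifies the answer sets with the consistent, solid, minimal models in a four-valued logic. These models are compared by the literals that take a special value $F^*$.

The resulting preference is deliberately different from the original ones, which have continued to be regarded as not model-theoretic (Charalambidis et al. 2022). One is therefore led to ask: *can the minimal models in a suitable logic also carry the original preference relations?*

We answer this positively for the inclusion and Pareto relations, and negatively, within finite-valued truth-functional logics, for the cardinality relation. Our positive results apply to disjunctive LPODs (DLPODs), whose options are disjunctions of literals. In detail:

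- We show that the four-valued characterization stated for DLPODs by Charalambidis et al. (2021) fails on a program with two rules. Exactly one partial order on the four values makes it true (Theorem 1 and Proposition 1).

- We extend the corrected theorem to logics in which every literal also has a *rank*. The $F^*$, Pareto and inclusion preferences become orderings of the minimal models that do not mention the program (Theorem 2, our main result). The first two use 16 values. The third uses $8n$ values for heads with at most $n\ge2$ options, and countably many for unrestricted heads.

- We bound what any truth-functional logic can do (Theorem 3). Four values are optimal for the $F^*$ preference, linear growth in $n$ is optimal for inclusion, and cardinality admits no finite-valued logic. The bound for inclusion depends on repeated literals in heads: without them, the models in one 16-valued logic determine the preference (Theorem 4). Finally, no finite-valued truth-functional logic can merge the two minimization stages into one (Theorem 5).

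Section 2 recalls the definitions. Sections 3 and 4 present the difficulties and the idea that resolves them. Sections 5 to 7 contain the results, and Section 8 discusses related work. The proofs are in the appendices.

## 2 Background on LPODs and DLPODs

A *literal* is an atom $A$ or its strong negation $\neg A$. Interpretations treat the two as separate symbols. They are defined on a set $\Sigma$ containing the literals of the programs under discussion. Definitions 1 to 3 follow Charalambidis et al. (2021).

**Definition 1.** A DLPOD is a finite or infinite set of rules
$$\mathcal C_1\times\cdots\times\mathcal C_n\leftarrow A_1,\dots,A_m,\mathit{not}\,B_1,\dots,\mathit{not}\,B_k\tag{1}$$
where $n\ge1$, the $A_i$ and $B_i$ are literals, and each *option* $\mathcal C_i$ is a nonempty finite disjunction of literals. It is an LPOD if every option is a single literal.

Commas stand for conjunction. Throughout the paper, iterated connectives are bracketed to the right.

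**Definition 2.** The four-valued logic has the values $F<F^*<T^*<T$, and the following operations.

- Conjunction is $\min$, disjunction is $\max$, and the empty body has value $T$.
- $\mathit{not}\,u$ is $T$ if $u\le F^*$, and $F$ otherwise.
- $u\times v$ is $v$ if $u=F^*$, and $u$ otherwise.
- $u\leftarrow v$ is $T$ if $u\ge v$, and $F$ otherwise.

An interpretation is a *model* of $P$ if it gives every rule of $P$ the value $T$. It is *solid* if no literal has value $T^*$, and *consistent* if no $A$ and $\neg A$ both have value $T$. Its *collapse* is the set of literals with value $T$.

**Definition 3.** Let $M$ be solid. The reduct $P^M_\times$ is obtained by deleting each rule (1) in which some $B_i$ has value $T$, and replacing each remaining rule by
$$\mathcal C_i\leftarrow F^*,A_1,\dots,A_m\quad(i<r),\qquad\qquad \mathcal C_r\leftarrow A_1,\dots,A_m.$$
Here $r$ is the least index with $M(\mathcal C_r)\ne F^*$, or $n$ if there is none. We call $M$ an *answer set* of $P$ if it is consistent and is pointwise $\le$-minimal among the solid models of $P^M_\times$.

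The original answer sets of an LPOD are two-valued. They are the consistent sets $X$ of literals that satisfy the program when $\times$ is read as $\vee$, and that are the least model of the following rules: $C_i\leftarrow A_1,\dots,A_m$, for each rule with no $B_j$ in $X$ whose first head literal in $X$ is $C_i$. For LPODs, taking the collapse is a bijection from the answer sets of Definition 3 to the original ones (Charalambidis et al. 2021, Lemmas 5 and 6). We often name an answer set of an LPOD by its collapse.

**Definition 4.** Let $M$ be a solid model of $P$. The *degree* $\deg_M(R)$ of a rule $R$ of the form (1) is 1 if its body does not have value $T$. Otherwise it is the least $i$ with $M(\mathcal C_i)=T$. Let $M^j(P)$ be the set of rules of degree $j$. For answer sets $M_1,M_2$, we say that $M_1$ is

- *$F^*$-preferred* to $M_2$ if $\{L\mid M_1(L)=F^*\}\subsetneq\{L\mid M_2(L)=F^*\}$;
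- *Pareto-preferred* to $M_2$ if $\deg_{M_1}(R)\le\deg_{M_2}(R)$ for all $R\in P$, strictly for some $R$;
- *inclusion-preferred* to $M_2$ if, for some $k$, $M_2^k(P)\subsetneq M_1^k(P)$ and $M_2^j(P)=M_1^j(P)$ for all $j<k$;
- *cardinality-preferred* to $M_2$, for finite $P$, if, for some $k$, $|M_2^k(P)|<|M_1^k(P)|$ and $|M_2^j(P)|=|M_1^j(P)|$ for all $j<k$.

An answer set is *most preferred* under a relation if no answer set is preferred to it.

The first relation is that of Charalambidis et al. (2021). Degrees depend only on the collapse, so on LPODs the other three are exactly those of Brewka (2002) and Brewka et al. (2004b). We apply the same definitions to DLPODs.

Let $\preceq$ be the partial order whose strict pairs are $F\prec F^*$, $F\prec T^*$, $F\prec T$ and $T^*\prec T$, extended pointwise to interpretations. The result that we strengthen is the following.

**Theorem (Charalambidis et al. 2021, Theorem 1).** *The answer sets of an LPOD are its consistent, solid, $\preceq$-minimal models.*

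Here and below, minimality is taken among all models, solid or not.

## 3 Some Issues with the Four-Valued Characterization

### 3.1 Disjunctive Options

Charalambidis et al. (2021, Section 7, Theorem 2) state the same characterization for DLPODs. One direction of that statement is false.

**Example 1.** Consider the program
$$(a\vee b)\times c.\qquad\qquad b\times c.$$
Let $M=\{(a,T),(b,F^*),(c,T)\}$. The reduct consists of the facts $a\vee b$ and $c$ and the rule $b\leftarrow F^*$. A model of the reduct below $M$ must give $b$ the value $F^*$ and $c$ the value $T$, and hence $a$ the value $T$. So $M$ is an answer set.

Now let $N=\{(a,F),(b,F^*),(c,T)\}$. Both heads evaluate to $F^*\times T=T$ under $N$. Thus $N$ is a model with $N\preceq M$, and $M$ is not $\preceq$-minimal.

The discrepancy affects the most preferred answer sets. After adding the fact $\neg b$, every answer set gives $b$ the value $F^*$. Hence $M$, extended by $(\neg b,T)$, is most preferred under the $F^*$ relation, and it is still discarded.

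The cause is that moving down in $\preceq$ can take a disjunction from $T$ to $F^*$, which cannot happen to a literal.

### 3.2 The Original Preference Relations

The four-valued models do not contain enough information to recover the original relations, even for LPODs.

**Example 2.** Let $P$ be
$$a\times b.\qquad \neg a.\qquad x\leftarrow\mathit{not}\,y.\qquad y\leftarrow\mathit{not}\,x.$$
and let $Q=P\cup\{a\times b\leftarrow x\}$. The head of the new rule has value $T$ in every model of $P$, so the programs have the same models. Their answer sets are $X=\{\neg a,b,x\}$ and $Y=\{\neg a,b,y\}$.

In $P$ the two answer sets have the same degrees. The new rule has degree 2 in $X$ and degree 1 in $Y$. Under each of the three original relations, $X$ is therefore most preferred for $P$ but not for $Q$.

## 4 An Intuitive Overview of the Approach

The first difficulty is removed by forbidding the step from $T$ to $F$. To test whether a true literal is needed, it is enough to lower it to $T^*$.

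The second is more serious. Degrees belong to rules, whereas an interpretation stores information only about literals, and there may be far more rules than literals.

Our starting point is that the statement "$R$ has degree greater than $j$" is a *conjunction* of conditions on literals: the body holds, and the first $j$ options fail. Call these literals *responsible at level $j$*. Another answer set does equally badly or worse on all rules, up to level $j$, exactly when it agrees on all literals responsible up to that level. There is no need to remember which literal came from which rule.

We therefore record, for each literal, the first level at which it is responsible. This is its *rank*. Unlike the value $F^*$, a finite rank can be attached to a true literal. In the program $Q$ of Example 2, the true literal $x$ is responsible in $X$, and this is what separates $X$ from $Y$.

It remains to make the ranks emerge from truth tables. When a rule has a true body and misses its first option, it will require rank 1 of its body literals and rank at most $i$ of its $i$-th failed option. Minimization will then impose nothing beyond these requirements.

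## 5 Ranked Answer Sets

For a rule $R$ of the form (1) and $1\le j<n$, let $\Lambda_j(R)$ consist of the literals $A_1,\dots,A_m,B_1,\dots,B_k$ and the literals of $\mathcal C_1,\dots,\mathcal C_j$.

**Definition 5.** Let $M$ be a solid model of $P$. Then $\mathit{rank}_M(L)$ is the least $j\ge1$ such that some $R\in P$ has $\deg_M(R)>j$ and $L\in\Lambda_j(R)$. It is $\infty$ if there is no such $j$.

To obtain finite logics we cap the ranks. For a positive integer $d$ let $D_d=\{1,\dots,d,\infty\}$, and let $D_\omega=\{1,2,\dots\}\cup\{\infty\}$. Let $\mathit{rank}^d_M(L)$ be the largest element of $D_d$ that does not exceed $\mathit{rank}_M(L)$.

**Definition 6.** A *$d$-ranked answer set* of $P$ is a pair $(M,\mathit{rank}^d_M)$, where $M$ is an answer set of $P$.

The following orderings make no reference to a program.

**Definition 7.** Let $I=(M,\rho)$, where $M$ is solid and $\rho:\Sigma\to D_d$. Put $\chi_M(L)=1$ if $M(L)=T$, and $\chi_M(L)=0$ otherwise. For positive integers $j$ define
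$$K_j(I)=\{(L,\chi_M(L))\mid\rho(L)\le j\},\qquad K(I)=\bigcup_jK_j(I).$$
Let $I^*=\{L\mid M(L)=F^*\}$. We write

- $I_1\sqsubset_*I_2$ if $I_1^*\subsetneq I_2^*$;
- $I_1\sqsubset_pI_2$ if $K(I_1)\subsetneq K(I_2)$;
- $I_1\sqsubset_iI_2$ if, for some $k$, $K_k(I_1)\subsetneq K_k(I_2)$ and $K_j(I_1)=K_j(I_2)$ for all $j<k$.

**Lemma 1.** *Let $M_1,M_2$ be answer sets of a DLPOD $P$, and let $I_1,I_2$ be the corresponding $d$-ranked answer sets.*

1. *$M_1$ is Pareto-preferred to $M_2$ iff $I_1\sqsubset_pI_2$.*
2. *Suppose that $d=\omega$, or that every head of $P$ has at most $d+1$ options. Then $M_1$ is inclusion-preferred to $M_2$ iff $I_1\sqsubset_iI_2$.*

**Example 3.** For the program $P$ of Example 2, both answer sets have $K=\{(a,0)\}$. For $Q$, the answer set $X$ acquires the additional pair $(x,1)$, so $Y$ is preferred.

**Example 4.** The program
$$a\times b.\qquad c\times g\times h.\qquad\neg c.\qquad\neg g\leftarrow a.$$
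has three answer sets. With $d=2$ we obtain:

| Answer set | Degrees of the first two rules | $K_1$ | $K_2=K$ |
|---|---|---|---|
| $\{a,h,\neg c,\neg g\}$ | 1, 3 | $(c,0)$ | $(c,0),(g,0)$ |
| $\{b,g,\neg c\}$ | 2, 2 | $(a,0),(c,0)$ | $(a,0),(c,0)$ |
| $\{b,h,\neg c\}$ | 2, 3 | $(a,0),(c,0)$ | $(a,0),(c,0),(g,0)$ |

The first two are $\sqsubset_p$-minimal, and only the first is $\sqsubset_i$-minimal, in agreement with the degrees.

## 6 A Logical Characterization of the Ranked Answer Sets

Definition 5 still consults the rules. In this section we obtain the ranked answer sets from models alone. We first correct the four-valued characterization.

**Definition 8.** For four-valued $u,v$, write $u\trianglelefteq v$ if $u=v$ or $(u,v)$ is one of $(F,F^*)$ and $(T^*,T)$. Extend $\trianglelefteq$ pointwise to interpretations.

**Theorem 1.** *The answer sets of a DLPOD are its consistent, solid, $\trianglelefteq$-minimal four-valued models.*

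For LPODs, the orders $\trianglelefteq$ and $\preceq$ thus select the same consistent solid models. For DLPODs the order is forced.

**Proposition 1.** *No other partial order on $\{F,F^*,T^*,T\}$, extended pointwise, can replace $\trianglelefteq$ in Theorem 1.*

We now add two components to each truth value. One is a rank. The other is a *flag*, which signals that an option has been passed over.

**Definition 9.** For $1\le d\le\omega$, the values of the logic $\mathcal L_d$ are the triples $(u,p,e)$ with $u\in\{F,F^*,T^*,T\}$, $p\in D_d$ and $e\in\{0,1\}$. With the convention $\infty-1=\infty$, put
$$
\begin{aligned}
\mathit{not}\,(u,p,e)&=(\mathit{not}\,u,\ p,\ e),\\
(u,p,e)\wedge(v,q,f)&=(\min(u,v),\ \max(p,q),\ \min(e,f)),\\
(u,p,e)\vee(v,q,f)&=(\max(u,v),\ \max(p,q),\ \min(e,f)),\\
(u,p,e)\times(v,q,f)&=\begin{cases}
(u,p,e)&\text{if }u\ne F^*,\\
(v,p,1)&\text{if }u=F^*\text{ and }f=0,\\
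(v,\max(p,q-1),1)&\text{if }u=F^*\text{ and }f=1.
\end{cases}
\end{aligned}
$$
The value of $(u,p,e)\leftarrow(v,q,f)$ is $(T,1,0)$ if both of the following hold, and $(F,1,0)$ otherwise:

- $u\ge v$;
- if $v=T$ and $e=1$, then $p=q=1$.

The empty body has value $(T,1,0)$. An interpretation is a *model* of $P$ if it gives every rule the value $(T,1,0)$.

For finite $d$, the logic has $8(d+1)$ values. Its $\times$ is not associative, so the convention of bracketing to the right matters.

**Definition 10.** Write $(u,p,e)\trianglelefteq(v,q,f)$ if $u\trianglelefteq v$, $p\ge q$ and $e=f$, and extend this pointwise. An interpretation is *plain* if every literal has flag 0. We then identify it with the pair $(N,\rho)$ of its first two components. It is *solid* if it is plain and $N$ is solid, and *consistent* if its first component is consistent.

We can now state the main result.

**Theorem 2.** *Let $P$ be a finite or infinite DLPOD and let $1\le d\le\omega$. The consistent, solid, $\trianglelefteq$-minimal models of $P$ in $\mathcal L_d$ are exactly the $d$-ranked answer sets of $P$. Moreover, for such a model $I=(M,\rho)$, the answer set $M$ is most preferred*

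1. *under the $F^*$ relation iff $I$ is $\sqsubset_*$-minimal among these models;*
2. *under the Pareto relation iff $I$ is $\sqsubset_p$-minimal among them;*
3. *under the inclusion relation iff $I$ is $\sqsubset_i$-minimal among them, provided that $d=\omega$ or every head has at most $d+1$ options.*

In particular, the 16-valued logic $\mathcal L_1$ handles the $F^*$ and Pareto relations for all programs. The $8n$-valued logic $\mathcal L_{n-1}$ handles all three relations for heads with at most $n\ge2$ options, and $\mathcal L_\omega$ does so without restriction.

## 7 Limits of Logical Characterizations

By a *logic* we now mean any truth-functional one. It consists of a set of values, truth tables for $\mathit{not},\wedge,\vee,\times,\leftarrow$, a value for the empty body, and a set of designated values. A model of a program assigns values to literals so that every rule receives a designated value.

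**Definition 11.** A logic *captures* a preference relation on a class of programs if, for any two finite programs of the class with the same models, the most preferred answer sets have the same collapses.

This is a weak requirement, since it allows any method of extracting the answer sets from the models. Call a program *repetition-free* if no literal occurs in two options of the same head.

**Theorem 3.**

1. *A logic that captures any of the four relations of Definition 4 on repetition-free LPODs with at most two options per head has at least four values.*
2. *A logic that captures the inclusion relation on all LPODs with at most $n\ge2$ options per head has at least $n/2$ values.*
3. *No finite-valued logic captures the cardinality relation, even on repetition-free LPODs with at most two options per head.*

The proof of the second part uses heads that repeat a literal. This cannot be avoided.

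**Theorem 4.** *There is a 16-valued logic that captures the $F^*$ and Pareto relations on all DLPODs, and the inclusion relation on all repetition-free DLPODs.*

Unlike Theorem 2, the last assertion reads the ranks from the whole set of models rather than from the minimal ones. The bounds are collected below. They hold for both LPODs and DLPODs.

| Relation | Programs | Least number of values |
|---|---|---|
| $F^*$ | all | exactly 4 |
| Pareto | all | between 4 and 16 |
| inclusion | repetition-free | between 4 and 16 |
| inclusion | at most $n\ge2$ options per head | between $n/2$ and $8n$ |
| inclusion | all | countably infinite |
| cardinality | at most 2 options per head | no finite number |

Theorem 2 minimizes twice, first by $\trianglelefteq$ and then by a preference ordering. With finitely many values, one minimization is not enough.

**Definition 12.** A *one-step characterization* of a preference relation in a logic supplies, for each finite $\Sigma$, a binary relation $<$ on the interpretations of $\Sigma$ and a partial map $\pi$ from these interpretations to sets of literals. For each finite LPOD with set of literals $\Sigma$, the collapses of its most preferred answer sets must be exactly the sets $\pi(I)$, where $I$ is a $<$-minimal model in the domain of $\pi$.

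**Theorem 5.** *None of the four relations of Definition 4 has a one-step characterization in a finite-valued logic.*

## 8 Related and Future Work

The closest work is that of Charalambidis et al. (2021). The four-valued logic, the reduct, the class of DLPODs, solidity and the two-stage format are all theirs. Our proof of Theorem 1 also reuses their device of exchanging $T^*$ with lower values. What is new here is the corrected order, the passage from degrees of rules to ranks of literals, the logics $\mathcal L_d$, and the bounds of Section 7. Their work and ours descend from Equilibrium Logic (Pearce 1996), which Cabalar (2011) applied to ordered disjunction. Programs with both kinds of disjunction were introduced, under a different semantics, by Kärger et al. (2008).

Faber et al. (2008) characterized strong equivalence under the three original relations, though not as equivalence in a particular logic. Charalambidis et al. (2022) proved that, for finite LPODs under the $F^*$ relation, strong equivalence is four-valued equivalence. Lee and Yang (2018) translated the original relations into standard answer set programs, using auxiliary atoms that list the degrees of the rules. Our characterization adds no atoms and does not index the rules.

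Qualitative Choice Logic (Brewka et al. 2004a) and the choice logics of Bernreiter et al. (2021) give degrees to formulas while keeping interpretations two-valued. Preference there is a property of an interpretation together with a formula. Closer in spirit is the infinite-valued semantics of negation of Rondogiannis and Wadge (2005), whose level-by-level comparison of interpretations is the pattern for $\sqsubset_i$. The use of the pigeonhole principle to exclude finite truth tables goes back to Gödel (1932).

We have not determined the exact number of values needed for the Pareto relation, or for the inclusion relation on repetition-free programs. It would also be interesting to treat options that contain conjunctions. The failure of such an option is no longer a conjunction of conditions on literals, so Lemma 1 would need a replacement.

## References

Bernreiter, M., Maly, J., and Woltran, S. 2021. Choice logics and their computational properties. arXiv:2106.05052.

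Brewka, G. 2002. Logic programming with ordered disjunction. In *Proc. AAAI 2002*, 100–105.

Brewka, G., Benferhat, S., and Le Berre, D. 2004a. Qualitative choice logic. *Artificial Intelligence 157*, 203–237.

Brewka, G., Niemelä, I., and Syrjänen, T. 2004b. Logic programs with ordered disjunction. *Computational Intelligence 20*, 335–357.

Cabalar, P. 2011. A logical characterisation of ordered disjunction. *AI Communications 24*, 165–175.

Charalambidis, A., Nomikos, C., and Rondogiannis, P. 2022. Strong equivalence of logic programs with ordered disjunction: a logical perspective. *Theory and Practice of Logic Programming 22*. arXiv:2205.04882.

Charalambidis, A., Rondogiannis, P., and Troumpoukis, A. 2021. A logical characterization of the preferred models of logic programs with ordered disjunction. *Theory and Practice of Logic Programming 21*. Statements are cited from arXiv:2108.03369.

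Faber, W., Tompits, H., and Woltran, S. 2008. Notions of strong equivalence for logic programs with ordered disjunction. In *Proc. KR 2008*.

Gödel, K. 1932. Zum intuitionistischen Aussagenkalkül. *Anzeiger der Akademie der Wissenschaften in Wien 69*, 65–66.

Kärger, P., Lopes, N., Olmedilla, D., and Polleres, A. 2008. Towards logic programs with ordered and unordered disjunction. In *Proc. ASPOCP 2008*.

Lee, J. and Yang, Z. 2018. Translating LPOD and CR-Prolog₂ into standard answer set programs. *Theory and Practice of Logic Programming 18*. arXiv:1805.00643.

Pearce, D. 1996. A new logical characterisation of stable models and answer sets. In *Proc. NMELP 1996*, LNCS 1216, 57–70.

Rondogiannis, P. and Wadge, W. W. 2005. Minimum model semantics for logic programs with negation-as-failure. *ACM Transactions on Computational Logic 6*, 441–467.

## Appendix A: Proofs of Section 5

Lemma 1 rests on the following statement about uncapped ranks.

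**Lemma 2.** *Let $M_1,M_2$ be solid models of $P$, let $I_t=(M_t,\mathit{rank}_{M_t})$ for $t=1,2$, and let $j\ge1$. The following are equivalent:*

*(a) $\min(\deg_{M_1}(R),\,j+1)\le\deg_{M_2}(R)$ for all $R\in P$;*

*(b) $K_j(I_1)\subseteq K_j(I_2)$;*

*(c) $\chi_{M_1}(L)=\chi_{M_2}(L)$ whenever $\mathit{rank}_{M_1}(L)\le j$.*

*Proof.* For $1\le i<n$, a rule (1) has degree greater than $i$ iff all of $A_1,\dots,A_m$ have value $T$, none of $B_1,\dots,B_k$ does, and no literal of $\mathcal C_1,\dots,\mathcal C_i$ does. Consequently, whenever $\deg_{M_1}(R)>i\ge1$,
$$\deg_{M_2}(R)>i\iff\chi_{M_1}\text{ and }\chi_{M_2}\text{ agree on }\Lambda_i(R).\tag{2}$$

(a)⇒(b). Let $\mathit{rank}_{M_1}(L)=i\le j$. Choose $R$ with $\deg_{M_1}(R)>i$ and $L\in\Lambda_i(R)$. By (a), $\deg_{M_2}(R)>i$, so $\mathit{rank}_{M_2}(L)\le i$. By (2), $\chi_{M_1}(L)=\chi_{M_2}(L)$. Hence $(L,\chi_{M_1}(L))\in K_j(I_2)$.

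(b)⇒(c). This follows from the definition of $K_j$.

(c)⇒(a). Given $R$, put $i=\min(\deg_{M_1}(R),j+1)-1$. If $i=0$ there is nothing to prove. Otherwise $\deg_{M_1}(R)>i$, so every literal of $\Lambda_i(R)$ has rank at most $i\le j$ in $M_1$. By (c) and (2), $\deg_{M_2}(R)>i$. ∎

**Proof of Lemma 1.** Capping does not change which ranks are finite, so it does not change $K$. Under the hypothesis of part 2 it changes no rank at all. We may therefore use uncapped ranks in both parts.

*Part 1.* If $\deg_{M_1}\le\deg_{M_2}$ on all rules, then Lemma 2(b) holds for every $j$, so $K(I_1)\subseteq K(I_2)$. Conversely, this inclusion gives (c), and hence (a), for every $j$. Thus
$$\deg_{M_1}\le\deg_{M_2}\text{ on all rules}\iff K(I_1)\subseteq K(I_2).$$
Applying this also with the indices exchanged gives the equivalence of the strict relations.

*Part 2.* Fix $k\ge1$. We have $M_1^j(P)=M_2^j(P)$ for all $j<k$ iff $\min(\deg_{M_1},j+1)=\min(\deg_{M_2},j+1)$ for all $j<k$. By Lemma 2, applied in both directions, this holds iff $K_j(I_1)=K_j(I_2)$ for all $j<k$.

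Assume these equalities, and consider the inequality
$$\min(\deg_{M_1}(R),k+1)\le\deg_{M_2}(R).$$
It holds if $\deg_{M_2}(R)<k$, since the two degrees are then equal. It also holds if $\deg_{M_2}(R)>k$. If $\deg_{M_2}(R)=k$, then $\deg_{M_1}(R)\ge k$, and the inequality says that $\deg_{M_1}(R)=k$.

By Lemma 2, therefore, $M_2^k(P)\subseteq M_1^k(P)$ iff $K_k(I_1)\subseteq K_k(I_2)$. The same holds with the indices exchanged, so the strict inclusions correspond too. ∎

## Appendix B: Proofs of Section 6

**Lemma 3.** *Let $M$ be a solid four-valued interpretation and let $N\trianglelefteq M$. Then $N$ is a model of $P$ iff it is a model of $P^M_\times$.*

*Proof.* Fix a rule (1). For each literal $L$, we have $N(L)\ge T^*$ iff $M(L)=T$. So $N$ and $M$ agree on every $\mathit{not}\,B_i$. If the reduct deletes the rule, its body has value $F$ under $N$, and $N$ satisfies it.

Otherwise the body has value $\alpha=N(A_1\wedge\cdots\wedge A_m)$. Let $r$ be as in Definition 3. For $i<r$ we have $N(\mathcal C_i)\in\{F,F^*\}$. If $r<n$, then either $M(\mathcal C_r)=F$ and $N(\mathcal C_r)=F$, or $M(\mathcal C_r)=T$ and $N(\mathcal C_r)\ge T^*$. In both cases $N(\mathcal C_r)\ne F^*$.

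The head therefore has value $F$ if $N(\mathcal C_i)=F$ for some $i<r$, and value $N(\mathcal C_r)$ otherwise. So $N$ satisfies the rule iff either $\alpha=F$, or $N(\mathcal C_i)=F^*$ for all $i<r$ and $N(\mathcal C_r)\ge\alpha$. This is exactly the condition for $N$ to satisfy the rules that replace it in the reduct. ∎

**Proof of Theorem 1.** Heads and bodies in a reduct are built from literals and constants by $\min$ and $\max$. Every monotone map on the chain of truth values commutes with these two operations.

Let $M$ be an answer set. It is consistent and solid, and it is a model of $P$ by Lemma 3. Let $N\trianglelefteq M$ be a model of $P$. By Lemma 3, $N$ is a model of $P^M_\times$.

Obtain $N'$ from $N$ by replacing $T^*$ with $F^*$. This replacement is monotone and fixes the constants $F^*$ and $T$, so $N'$ is a solid model of $P^M_\times$. Since $N'\le M$, minimality gives $N'=M$. A literal with $N(L)=T^*$ would have $N'(L)=F^*$ and $M(L)=T$, so there is none. Hence $N=N'=M$.

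Conversely, let $M$ be a consistent, solid, $\trianglelefteq$-minimal model of $P$. By Lemma 3 it is a model of $P^M_\times$. Let $M'\le M$ be a solid model of $P^M_\times$, and define
$$N(L)=\begin{cases}T^*&\text{if }M(L)=T\text{ and }M'(L)\ne T,\\ M(L)&\text{otherwise.}\end{cases}$$
Then $N\trianglelefteq M$. Also, $N$ and $M'$ give the value $T$ to the same literals, and $\min(N(L),T^*)=\min(M(L),T^*)$ for all $L$. Let $H\leftarrow B$ be a rule of $P^M_\times$.

*Case 1:* $N(B)=T$. Then $M'(B)=T$, so $M'(H)=T$ and $N(H)=T$.

*Case 2:* $N(B)\le T^*$. Then
$$N(B)=\min(M(B),T^*)\le\min(M(H),T^*)=\min(N(H),T^*)\le N(H).$$

Thus $N$ is a model of $P^M_\times$, and of $P$ by Lemma 3. Minimality gives $N=M$, so $M'$ and $M$ give the value $T$ to the same literals. Together with $M'\le M$, this yields $M'\trianglelefteq M$. By Lemma 3, $M'$ is a model of $P$, and so $M'=M$. ∎

**Proof of Proposition 1.** Take a partial order for which the theorem holds. In this proof, "below" means strictly below in that order.

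Every interpretation is a model of $a\leftarrow a$, and the only answer set gives $a$ the value $F$. So nothing is below $F$, while something is below each of $F^*$ and $T$.

The program $\{a\times b,\ c\leftarrow a\}$ has the answer set $\{(a,F^*),(b,T),(c,F^*)\}$. This remains a model when $c$ is changed to $T^*$ or $T$. Hence $F$ is the only value below $F^*$.

The answer set $M$ of Example 1 remains a model when $a$ is changed to $F$ or $F^*$. Hence $T^*$ is the only value below $T$. By transitivity, nothing is below $T^*$. ∎

We next compute what a rule demands of a plain interpretation.

**Lemma 4.** *A plain interpretation $(N,\rho)$ satisfies a rule $R$ of the form (1) in $\mathcal L_d$ iff $N$ satisfies $R$ in the four-valued logic and the following holds.*

*(†) Suppose that the body has value $T$ under $N$, and that the least $s$ with $N(\mathcal C_s)\ne F^*$ is greater than 1. Then $\rho$ is 1 on $A_1,\dots,A_m,B_1,\dots,B_k$, and is at most $i$ on the literals of $\mathcal C_i$ for each $i<s$.*

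*Proof.* The first components of the head and the body are their four-valued values under $N$. We may therefore assume that $N$ satisfies $R$ and that the body has value $T$ under $N$. Then the head has value $T$ under $N$, so $s$ exists and $N(\mathcal C_s)=T$.

In $\mathcal L_d$ the body has value $(T,q,0)$, where $q$ is the maximum of $\rho$ on its literals, or 1 if it is empty. The option $\mathcal C_i$ has value $(N(\mathcal C_i),p_i,0)$, where $p_i$ is the maximum of $\rho$ on $\mathcal C_i$. The suffix $\mathcal C_s\times\cdots\times\mathcal C_n$ has value $(T,p_s,0)$.

If $s=1$, the head has flag 0 and the rule is satisfied. If $s>1$, downward induction on $i<s$ shows that $\mathcal C_i\times\cdots\times\mathcal C_n$ has value
$$\Bigl(T,\ \max_{i\le t<s}\bigl(p_t-(t-i)\bigr),\ 1\Bigr).$$
The case $i=s-1$ is the second clause for $\times$, and the induction step is the third. Taking $i=1$, the rule is satisfied iff $q=1$ and $p_t\le t$ for all $t<s$. ∎

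**Proof of Theorem 2.** Let $M$ be a solid four-valued interpretation and let $\rho:\Sigma\to D_d$. We establish two claims.

*Claim 1: $(M,\rho)$ is a model of $P$ iff $M$ is a model of $P$ and $\rho\le\mathit{rank}^d_M$ pointwise.*

By Lemma 4 we may assume that $M$ is a model. When the body of $R$ has value $T$, the index $s$ in (†) is $\deg_M(R)$. So (†) says that $\rho(L)\le j$ whenever $1\le j<\deg_M(R)$ and $L\in\Lambda_j(R)$. Over all rules, this says that $\rho\le\mathit{rank}_M$. As $\rho$ takes values in $D_d$, it is equivalent to $\rho\le\mathit{rank}^d_M$.

*Claim 2: if $(M,\rho)$ is a model of $P$, and $N\trianglelefteq M$ is a four-valued model of $P$, then $(N,\rho)$ is a model of $P$.*

Suppose that the body of a rule has value $T$ under $N$, and let $s$ be the index in (†) for $N$. The body also has value $T$ under $M$. For $i<s$, $N(\mathcal C_i)=F^*$ implies $M(\mathcal C_i)=F^*$. Likewise, $N(\mathcal C_s)=T$ implies $M(\mathcal C_s)=T$. So (†) for $N$ is the same requirement as (†) for $M$, which $\rho$ meets.

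Now let $(M,\rho)$ be a consistent, solid, minimal model. By Claim 1, $(M,\mathit{rank}^d_M)$ is a model and $(M,\mathit{rank}^d_M)\trianglelefteq(M,\rho)$. Hence $\rho=\mathit{rank}^d_M$. By Claim 2, $M$ is a $\trianglelefteq$-minimal four-valued model. By Theorem 1 it is an answer set.

Conversely, let $M$ be an answer set. Then $(M,\mathit{rank}^d_M)$ is a consistent solid model, by Theorem 1 and Claim 1. Any model below it is plain, say $(N,\rho)$, with $N\trianglelefteq M$ and $\rho\ge\mathit{rank}^d_M$. By Lemma 4, $N$ is a model of $P$, so $N=M$ by Theorem 1. Claim 1 then gives $\rho=\mathit{rank}^d_M$.

This proves the first assertion. Item 1 now follows from the definition of $\sqsubset_*$, and items 2 and 3 follow from Lemma 1. ∎

## Appendix C: Proofs of Section 7

**Proof of Theorem 3, part 1.** Let $P_i=\{R_1,\dots,R_i\}$ for $0\le i\le10$, with the rules in the table below. Let $E=\{a\leftarrow\mathit{not}\,b,\ b\leftarrow\mathit{not}\,a\}$. The last two columns list the most preferred answer sets, which are the same under all four relations.

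| $i$ | $R_i$ | $E_i$ | $P_{i-1}\cup E_i$ | $P_i\cup E_i$ |
|---|---|---|---|---|
| 1 | $a\times b\leftarrow b,\mathit{not}\,a$ | $E$ | $\{a\},\{b\}$ | $\{a\}$ |
| 2 | $b\times a\leftarrow a,\mathit{not}\,b$ | $E$ | $\{a\}$ | $\{a\},\{b\}$ |
| 3 | $a\leftarrow\mathit{not}\,a,\mathit{not}\,b$ | empty | $\emptyset$ | none |
| 4 | $a\leftarrow\mathit{not}\,b$ | empty | none | $\{a\}$ |
| 5 | $b\leftarrow a,\mathit{not}\,b$ | empty | $\{a\}$ | none |
| 6 | $b\leftarrow\mathit{not}\,a$ | empty | none | $\{b\}$ |
| 7 | $a\leftarrow b,\mathit{not}\,a$ | empty | $\{b\}$ | none |
| 8 | $b\leftarrow a$ | the fact $a$ | none | $\{a,b\}$ |
| 9 | $a\leftarrow b$ | the fact $b$ | none | $\{a,b\}$ |
| 10 | the fact $a$ | empty | none | $\{a,b\}$ |

To check the table, note that $R_1$ and $R_2$ are classically valid. They contribute at most $b\leftarrow b$ and $a\leftarrow a$ to a two-valued reduct, so they do not affect the two-valued answer sets. Rows 3 to 10 list all answer sets of the remaining normal programs.

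In rows 1 and 2 the answer sets are $\{a\}$ and $\{b\}$. When $R_1$ is present, it has degree 2 in $\{b\}$ and gives $a$ the value $F^*$ there. Symmetrically, $R_2$ has degree 2 in $\{a\}$ and gives $b$ the value $F^*$ there. All other degrees are 1, and $F^*$ occurs nowhere else.

A logic with at most three values has at most nine interpretations of $\{a,b\}$. The model sets of $P_0,\dots,P_{10}$ form a descending chain, so some $P_{i-1}$ and $P_i$ have the same models. Then so do $P_{i-1}\cup E_i$ and $P_i\cup E_i$, whose most preferred answer sets differ. ∎

**Proof of Theorem 3, part 2.** Suppose that a capturing logic has $k<n/2$ values. Then $2k+1\le n$, and $k\ge4$ by part 1. Consider the facts
$$H_j=\underbrace{a\times\cdots\times a}_{j}\times b\times c\quad(j\ge0),\qquad G=\underbrace{a\times\cdots\times a}_{k-1}\times\neg b\times c,$$
and the programs
$$P=\{\neg a,\ G,\ H_k,\dots,H_{2k-1}\},\qquad Q=P\cup\{H_{k-1}\}.$$
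Their heads have at most $2k+1$ options.

Fix an interpretation $J$, and let $u_j$ be the value of the head of $H_j$. Then $u_{j+1}=J(a)\times u_j$. Two of $u_0,\dots,u_k$ coincide, so $u_{k-1}=u_{k-1+t}$ for some $1\le t\le k$. If $J$ is a model of $P$, it satisfies $H_{k-1+t}$, and hence $H_{k-1}$. Thus $P$ and $Q$ have the same models.

Both programs have exactly the answer sets
$$X=\{\neg a,b,c\},\qquad Y=\{\neg a,\neg b,c\},\qquad Z=\{\neg a,c\}.$$
Indeed, $a$ is excluded by consistency, and $c$ is forced because $b$ and $\neg b$ cannot both hold. In each of the three sets, every literal is the first true option of some fact.

The degree of $H_j$ is $j+1$ in $X$, and $j+2$ in $Y$ and $Z$. The degree of $G$ is $k$ in $Y$, and $k+1$ in $X$ and $Z$. In all cases, $\neg a$ is the only rule of degree below $k$.

In $P$ we have $X^k(P)=\emptyset$ and $Y^k(P)=\{G\}$, so $Y$ is inclusion-preferred to $X$. In $Q$ we have $X^k(Q)=\{H_{k-1}\}$, which is contained in neither $Y^k(Q)$ nor $Z^k(Q)$. So $X$ is most preferred for $Q$ but not for $P$, a contradiction. ∎

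**Proof of Theorem 3, part 3.** Suppose that the logic has $k$ values, and let $U=\{1,\dots,k+1\}$. For nonempty $S\subseteq U$, let $R_S$ be the rule with head $a\times b$ whose body lists the atoms $p_i$, $i\in S$, in increasing order. Put $m=2^{k+1}-2$. Let $P$ consist of the $m$ rules $R_S$ with $\emptyset\ne S\subsetneq U$, together with
$$
\begin{gathered}
\neg a.\qquad x\leftarrow\mathit{not}\,y.\qquad y\leftarrow\mathit{not}\,x.\qquad p_i\leftarrow x.\quad(i\in U)\\
q_t\leftarrow y.\qquad a\times b\leftarrow q_t.\quad(1\le t\le m)
\end{gathered}
$$
Let $Q=P\cup\{R_U\}$.

Under any interpretation, two of the $k+1$ suffixes $p_i\wedge\cdots\wedge p_{k+1}$ have the same value, say those starting at $i<j$. Deleting $p_i,\dots,p_{j-1}$ from the body of $R_U$ then preserves its value and produces a rule of $P$. So $P$ and $Q$ have the same models.

Both programs have exactly the answer sets
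$$X=\{\neg a,b,x,p_1,\dots,p_{k+1}\},\qquad Y=\{\neg a,b,y,q_1,\dots,q_m\}.$$
In $P$, each gives degree 2 to exactly $m$ rules and degree 1 to the rest, so both are most preferred. The rule $R_U$ has degree 2 in $X$ and degree 1 in $Y$. Hence only $Y$ is most preferred for $Q$. ∎

**Proof of Theorem 4.** Modify $\mathcal L_1$ by setting $(u,p,1)\times w=(T,1,1)$ for all $u$, $p$ and $w$. Under a plain interpretation, every left operand of $\times$ in a head is an option and has flag 0. The plain models of a program are therefore unchanged.

Since $\trianglelefteq$ relates plain interpretations only to plain ones, Theorem 2 with $d=1$ holds for the modified logic. The models of $P$ thus determine its answer sets and the $F^*$ and Pareto relations on them.

Let $P$ be repetition-free, and let $M$ be an answer set with collapse $X$. By Lemma 1 with $d=\omega$, it suffices to recover $\mathit{rank}_M$ from the models. For a literal $L$ and a finite set $S$ of literals, define an interpretation $J_{L,S}$ as follows:

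- its first component is $T$ on $X$, and $F^*$ elsewhere;
- its second component is $\infty$ on $L$, and 1 elsewhere;
- its flag is 0 on $X\cup S\cup\{L\}$, and 1 elsewhere.

We show that, with $\min\emptyset=\infty$,
$$\mathit{rank}_M(L)=1+\min\{\,|S|\ :\ J_{L,S}\text{ is not a model of }P\,\}.\tag{3}$$
Evaluate a rule $R\in P$ under $J_{L,S}$. The first component of its head is $F^*$ or $T$.

*Case 1:* the body does not have value $T$ under $M$. Its first component under $J_{L,S}$ is then at most $F^*$, so $R$ is satisfied.

*Case 2:* the body has value $T$ under $M$, and $\deg_M(R)=1$. Then $\mathcal C_1$ meets $X$. The head has first component $T$ and flag 0, so $R$ is satisfied.

*Case 3:* $s=\deg_M(R)>1$. The body has first component $T$, and its second component is $\infty$ iff $L$ occurs in it. The options before $\mathcal C_s$ have first component $F^*$, and have flag 0 iff they meet $S\cup\{L\}$.

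Let $t$ be the least index below $s$ whose option has flag 1, or $s$ if there is none. The suffix starting at $t$ has value $(T,1,1)$ if $t<s$. If $t=s$, it has first component $T$ and flag 0. In either event the head has value $(T,p,1)$, where $p=\infty$ iff $L$ occurs in one of $\mathcal C_1,\dots,\mathcal C_{t-1}$.

The options are pairwise disjoint. Hence $R$ is violated iff either $L$ occurs in the body, or $L$ occurs in some $\mathcal C_j$ with $j<s$ and $S$ meets each of $\mathcal C_1,\dots,\mathcal C_{j-1}$. The least possible size of $S$ is 0 in the first situation and $j-1$ in the second.

Taking the minimum over all rules gives (3). ∎

**Proof of Theorem 5.** Suppose that there is a one-step characterization with $k$ values. Choose $n$ with $2^{2^n}>k^{2n+4}$. Let $B$ be the following program on $2n+4$ atoms:
$$
\begin{gathered}
a\times b.\qquad f\leftarrow\mathit{not}\,f,\mathit{not}\,g,\mathit{not}\,b.\\
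p_i\leftarrow\mathit{not}\,q_i,\mathit{not}\,b.\qquad q_i\leftarrow\mathit{not}\,p_i,\mathit{not}\,b.\qquad(1\le i\le n)
\end{gathered}
$$
For $Z\subseteq\{1,\dots,n\}$, let $\beta_Z$ be the body consisting of $\mathit{not}\,b$, of $\mathit{not}\,q_i$ for $i\in Z$, and of $\mathit{not}\,p_i$ for $i\notin Z$. Let $S_Z$ be the rule $g\leftarrow\beta_Z$, and let $S'_Z$ be $f\leftarrow\mathit{not}\,f,\beta_Z$.

Consider any program obtained by adding some of these rules to $B$. Its only answer set containing $b$ is $\{b\}$. An answer set without $b$ must contain $a$, omit $f$, contain $g$, and contain exactly one of $p_i,q_i$ for each $i$. The other answer sets are therefore
$$\{a,g\}\cup\{p_i\mid i\in Z\}\cup\{q_i\mid i\notin Z\},$$
for exactly those $Z$ for which $S_Z$ is present and $S'_Z$ is absent.

Each of these has all degrees equal to 1 and no value $F^*$. In $\{b\}$, the rule $a\times b$ has degree 2 and $a$ has value $F^*$. Under each of the four relations, then, $\{b\}$ is most preferred iff every $S_Z$ in the program is accompanied by $S'_Z$.

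For a family $\mathcal Z$ of subsets of $\{1,\dots,n\}$, put
$$P_{\mathcal Z}=B\cup\{S_Z,S'_Z\mid Z\in\mathcal Z\}.$$
Each $P_{\mathcal Z}$ has a $<$-minimal model that $\pi$ maps to $\{b\}$. There are more families than interpretations, so two distinct families $\mathcal Z,\mathcal Z'$ share such a model $I$. Exchanging them if necessary, choose $Z\in\mathcal Z'\setminus\mathcal Z$.

Then $I$ is a model of $Q=P_{\mathcal Z}\cup\{S_Z\}$. It is $<$-minimal for $Q$, because every model of $Q$ is a model of $P_{\mathcal Z}$. So $\{b\}$ is most preferred for $Q$. But $Q$ contains $S_Z$ and not $S'_Z$, a contradiction. ∎
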